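# On the maximal flow through a sonic outlet for hyperbolic systems of conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of the total flow through the end point of a half-line, for a strictly hyperbolic $n\times n$ system of conservation laws. The first field is genuinely nonlinear, and the others are genuinely nonlinear or linearly degenerate. We work with entropy solutions of small total variation, near a state where the slowest characteristic speed vanishes. In this class we prove that exactly one solution is sonic or supersonic at the outlet for almost every time. Among all boundary controls, and for all horizons at once, it maximizes the flow of a given conserved quantity that increases to first order across shocks of the first family. The flow lost by any other control is comparable to the $\mathbf L^1$ distance between the final profiles. This covers the mass flow in transonic solutions, with shocks, of the Euler and Saint-Venant equations. The proof rests on a comparison principle for systems. Two examples for isothermal gas show that the result fails for large data, and that at a 1-1 junction the entropy solution can fail to be optimal even for small data.

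**MSC 2020:** 35L65, 35L50, 35B51, 49K20.

## 1 Introduction

This paper concerns the control of a hyperbolic system on one incoming edge, which ends at an outlet placed at $x=0$:

$$
\begin{cases}\partial_tu+\partial_xf(u)=0,& x<0,\ t>0,\\ u(0,x)=\overline u(x),& x<0.\end{cases}\tag{1.1}
$$

Here $u\in\mathbb R^n$ may describe gas in a pipe or water in a channel. Whatever lies beyond the outlet, be it a valve, a gate or a network, produces a flux trace $\gamma(t)\doteq f(u(t,0^-))$. Following [4, 5], we take this trace as the control. Given a covector $e$, which selects a conserved quantity such as the mass, we consider the problem

$$
\sup_\gamma\int_0^Te\cdot\gamma(t)\,dt.\tag{1.2}
$$

For a scalar law with concave flux on a 1-1 network, Ancona, Cesaroni, Coclite and Garavello [5, Theorem 2.1] proved that no control at the junction improves on the entropy solution. They also related optimality to the final profile [5, Lemmas 3.1 and 5.1]. Their proof uses generalized characteristics, and the same inequality appears in the Hamilton–Jacobi approach of Cardaliaguet and Souganidis [10]. Both arguments rely on the order structure of scalar equations. In a system, the waves sent in by a control generate waves of all the other families. These return to the outlet and change its capacity, so holding the fluid back for a while might pay off later.

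For steady flows the answer is classical: the discharge is largest when the outlet is critical. This is Bélanger's principle in hydraulics and the choking condition in gas dynamics. For unsteady flows, existence of optimal controls is known in the subsonic regime [12]. The flow through a one-way valve was studied in [13], for special data, by explicit solutions and simulations. We are not aware of an earlier result that identifies the optimal control in (1.2) for a system and general data of small variation.

We solve (1.2) for solutions of small total variation near a *sonic* state $u^*$, that is, a state where the slowest speed $\lambda_1$ vanishes. This is the significant case of the local problem. Indeed, if $\lambda_1(u^*)>0$, small controls cannot enter the domain. If $\lambda_1(u^*)<0$, they change the flux at first order, in either direction.

We call *free outflow* a solution that satisfies $\lambda_1(u(t,0^-))\ge0$ for a.e. $t$. Our main result (Theorem 2.1) states that there is a unique free outflow $\widetilde u$. Moreover, every solution $u$ with the same initial datum and total variation at most $\delta$ satisfies

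$$
\int_0^T\big(\widetilde\gamma(t)-\gamma(t)\big)\,dt=\|u(T)-\widetilde u(T)\|_{\mathbf L^1}\,\big(\mathbf r+O(\delta)\big)\qquad\text{for all }T>0,\tag{1.3}
$$

where $\mathbf r$ is the first eigenvector at $u^*$, oriented towards compression. Hence, if $e\cdot\mathbf r>0$ and $\delta$ is small, the free outflow is optimal, and the maximizers are exactly the solutions with the same final profile. We need neither Riemann invariants nor a convex entropy.

The main tool is a comparison principle (Theorem 2.2). Crandall and Tartar [15] observed that a conservative $\mathbf L^1$ contraction preserves order. Systems are in general not contractive [18], but the functional of Bressan, Liu and Yang [9] makes them contractive up to a factor $1+O(\delta)$. This alone does not give (1.3). Almost all of a perturbation may leave through the outlet, and the error could then exceed what remains. We show instead that the *primitive* in $x$ of the density of that functional, corrected by a conserved quantity, obeys a maximum principle. The reason is that the errors created by a perturbation of the slowest family always stay on its right, so they leave first.

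Free outflow is a characteristic boundary condition of the type introduced in [17]. For such conditions, existence goes back to [1], and Lipschitz dependence for $n=2$ to [2]. For non-characteristic boundaries see [11]. The main new points here are the comparison principle and (1.3).

Two examples mark the limits of the result. For a large datum, keeping a valve shut for a short time can increase the discharge. At a 1-1 junction, the direct analogue of [5, Theorem 2.1] fails for gas dynamics, even for arbitrarily small data. We do not treat large controls acting on small data.

Section 2 contains the setting and the statements. The comparison principle is proved in Section 3, and the optimality of the free outflow in Section 4. The examples are in Section 5. The Appendix establishes a local estimate for entropy solutions on the half-line.

## 2 Preliminaries and main results

Throughout Sections 2–4 and the Appendix we take $n\ge2$ and assume:

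**(H)** The flux $f$ is smooth near $u^*$, and $Df$ has real eigenvalues $\lambda_1<\dots<\lambda_n$. Each field is genuinely nonlinear or linearly degenerate. The first field is genuinely nonlinear, and $\lambda_1(u^*)=0$.

Let $r_i,\ell_i$ be dual bases of right and left eigenvectors, with $\nabla\lambda_i\cdot r_i=1$ for the genuinely nonlinear fields. Let $R_i(\sigma)(a)$ and $H_i(\sigma)(a)$ be the rarefaction and Hugoniot curves through $a$, with tangent $r_i(a)$ at $\sigma=0$. For a genuinely nonlinear field, $\sigma$ is the increment of $\lambda_i$. We set

$$
\mathbf r\doteq-r_1(u^*),\qquad \mathbf l\doteq-\ell_1(u^*),\qquad |z|\doteq\sum_{i=1}^n|\ell_i(u^*)\cdot z|.
$$

This norm is used in $\mathbf L^1$ norms and total variations, and $\|e\|$ denotes the dual norm. We fix $\hat\lambda$ larger than all the $|\lambda_i|$. The constants $C$, and those in $O(\cdot)$, depend only on the system. Finally, we write $[s]_\pm\doteq\max\{\pm s,0\}$ and

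$$
\mathcal D_\delta\doteq\big\{v:(-\infty,0)\to\mathbb R^n\ \big|\ v-u^*\in\mathbf L^1,\ \operatorname{TV}(v)\le\delta\big\}.
$$

Functions in $\mathcal D_\delta$ are taken left continuous, and $v(0)\doteq v(0^-)$.

### 2.1 Admissible controls

**Definition 2.1.** An *admissible solution of size $\delta$* of (1.1) is a map $u:[0,T]\to\mathcal D_\delta$, continuous in $\mathbf L^1$ and with $u(0)=\overline u$, such that:

1. $u$ is a distributional solution on $(0,T)\times(-\infty,0)$;
2. at $\mathcal H^1$-a.e. approximate jump point, the states $u^\pm$ and the speed $s$ satisfy the Lax condition $\lambda_i(u^-)\ge s\ge\lambda_i(u^+)$ for some $i$.

Its trace $\gamma(t)=f(u(t,0))$ is an *admissible control*. We call $u$ a *free outflow* if $\lambda_1(u(t,0))\ge0$ for a.e. $t$.

Condition 1 gives $\|u(t)-u(s)\|_{\mathbf L^1}\le C\delta|t-s|$. Hence $u$ has bounded variation in $(t,x)$, and condition 2 makes sense. It also gives

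$$
\int_0^Tf(u(t,x))\,dt=Tf(u^*)+\int_{-\infty}^x\big(\overline u(y)-u(T,y)\big)\,dy\qquad\text{for all }x\le0.\tag{2.1}
$$

**Remark 2.1.** No boundary condition is imposed on an admissible solution, and the variation of $\gamma$ in time may be infinite. The definition therefore includes every device or junction model that keeps the solution in $\mathcal D_\delta$.

### 2.2 The control problem

Let $\mathcal U_\delta(\overline u)$ be the set of the controls of all admissible solutions of size $\delta$ on $[0,T]$. We consider

$$
\sup_{\gamma\in\mathcal U_\delta(\overline u)}\int_0^Te\cdot\gamma(t)\,dt.\tag{2.2}
$$

To compare two solutions we use, for $\theta\ge0$, the functional

$$
\mathcal N_\theta(g)\doteq\sup_{x\le0}\int_{-\infty}^x\big(|g(y)|-\theta\,\mathbf l\cdot g(y)\big)\,dy .
$$

It is subadditive, it satisfies $0\le\mathcal N_\theta(g)\le(1+\theta)\|g\|_{\mathbf L^1}$, and $\mathcal N_0$ is the $\mathbf L^1$ norm. For a scalar function, $\mathcal N_1(g)=0$ means that $\mathbf l\cdot g\ge0$. For systems, the condition $\mathcal N_\theta(g)=0$, with $\theta$ slightly larger than $1$, plays the role of this sign condition.

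### 2.3 Main results

**Theorem 2.1.** *Assume (H). There exist $\delta_0>0$ and $C\ge1$ such that the following holds for $0<\delta\le\delta_0$ and $\overline u\in\mathcal D_{\delta/C}$.*

*(i) On every interval $[0,T]$ there is exactly one free outflow $\widetilde u$ of size $\delta$. Its control satisfies $\operatorname{TV}_{(0,+\infty)}(\widetilde\gamma)\le C\delta$.*

*(ii) Let $u$ be an admissible solution of size $\delta$ on $[0,T]$, and let $x\le0$. Set $\Delta\doteq\int_{-\infty}^x|u(T,y)-\widetilde u(T,y)|\,dy$. Then*

$$
\left|\int_0^T\big(f(\widetilde u(t,x))-f(u(t,x))\big)\,dt-\Delta\,\mathbf r\right|\le C\delta\,\Delta.\tag{2.3}
$$

*(iii) If $e\cdot\mathbf r>C\delta\|e\|$, then $\widetilde\gamma$ solves (2.2) for every $T>0$. An admissible solution $u$ of size $\delta$ attains the maximum if and only if $u(T)=\widetilde u(T)$. In particular, $\widetilde u$ is the only one that is optimal for all horizons.*

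**Remark 2.2.** Consider barotropic gas dynamics, with $u=(\rho,\rho v)$, $p'>0$ and $(\rho p)''>0$. This includes the Saint-Venant system. Then (H) holds at every state with $v=c\doteq\sqrt{p'(\rho)}$, and $\mathbf r$ is a positive multiple of $(1,0)$.

For the full Euler system with adiabatic exponent $\Gamma>1$, (H) again holds when $v=c$, and $\mathbf r$ is a positive multiple of $\big(1,0,\frac{3-\Gamma}{2(\Gamma-1)}c^2\big)$. So (iii) applies to the flow of mass and, if $\Gamma<3$, also to the flow of energy.

Theorem 2.1 is a consequence of the following comparison principle.

**Theorem 2.2.** *Assume (H). There exist $\delta_1>0$, $C_0\ge1$ and maps $S_t$, $t\ge0$, defined on $\mathcal D_{C_0\delta_1}$, with the following properties for $0<\delta\le\delta_1$ and $\overline u,\overline v\in\mathcal D_\delta$.*

*(a) The map $t\mapsto S_t\overline u$ is a free outflow of size $C_0\delta$ with datum $\overline u$, and $S_{t+s}\overline u=S_tS_s\overline u$.*

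*(b) With $L\doteq1+C_0\delta$, for all $t\ge0$ and $\theta\in[0,2]$,*

$$
\mathcal N_{L\theta}(S_t\overline u-S_t\overline v)\le L\,\mathcal N_\theta(\overline u-\overline v).\tag{2.4}
$$

*(c) The flux traces satisfy*

$$
\int_0^{+\infty}\big|f((S_t\overline u)(0))-f((S_t\overline v)(0))\big|\,dt\le C_0\|\overline u-\overline v\|_{\mathbf L^1}.
$$

## 3 The free outflow satisfies a comparison principle

In this section we prove Theorem 2.2. The number $\delta$ is always sufficiently small.

### 3.1 Approximate solutions

We recall the front tracking algorithm of [6, Chapter 7]. Given $\varepsilon>0$ and a piecewise constant datum of small variation, it produces a piecewise constant function with finitely many straight fronts. The fronts interact two at a time and have the following properties.

- **(F1)** A physical $k$-front of size $\sigma$ is of one of two types. It may be an admissible shock or contact, $v^+=H_k(\sigma)(v^-)$, with speed within $\varepsilon$ of the Rankine–Hugoniot speed. Or it may be a rarefaction front, $v^+=R_k(\sigma)(v^-)$ with $0<\sigma\le\varepsilon$, with speed within $\varepsilon$ of $\lambda_k(v^+)$. Its strength is $|\sigma|$.
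- **(F2)** The non-physical fronts, regarded as the family $n+1$, have speed $\hat\lambda$. The sum of their strengths $|v^+-v^-|$ is at most $\varepsilon$.
- **(F3)** When fronts of sizes $\sigma,\sigma'$ interact, the outgoing strength in each family exceeds the incoming one by at most $C|\sigma\sigma'|$. The Glimm potential $Q$, the sum of $|\sigma_\alpha\sigma_\beta|$ over approaching pairs, decreases by at least $|\sigma\sigma'|/2$.

Fix a step $h>0$, put $\varepsilon=h^2$, and call *nodes* the times $t_m=mh$. Starting from a piecewise constant $v(0)\in\mathcal D_\delta$, we define an *$h$-approximation* $v$ as follows. Write

$$
b(t)\doteq[\lambda_1(v(t,0))]_- .
$$

At each node we extend $v(t_m)$ to $x>0$ by the constant $R_1(b(t_m))(v(t_m,0))$, at which $\lambda_1\ge0$. We restart the algorithm from this datum and run it until $t_{m+1}$, *discarding each front as soon as it reaches $x=0$*. Fronts issued from $x=0$ with nonnegative speed are discarded at once.

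Discarding a front can only lower the functionals used to prove (F1)–(F3), so these properties persist. By slightly changing the speeds, we avoid interactions and exits at the nodes.

We call *fast* the fronts of the families $2,\dots,n+1$. Let $V_1$ and $V_{\rm f}$ be the total strengths of the 1-fronts and of the fast fronts in $x<0$. Let $P(t)$ be the total strength of the fast fronts discarded since the last node. Set

$$
\Upsilon\doteq V_1+K(V_{\rm f}+P)+K'Q .
$$

**Lemma 3.1.** *The constants $K,K'$ can be chosen so that the following holds on $[0,T]$, whenever $(1+T)h\le\delta$.*

1. *At an interaction, $\Delta\Upsilon\le-|\sigma\sigma'|$. When a front is discarded, $\Delta\Upsilon\le0$.*
2. *At a node $t_m>0$, the new fronts have total strength at most $C(P(t_m^-)+\varepsilon)$, and $\Delta\Upsilon\le-P(t_m^-)+C\varepsilon$.*
3. *We have $\Upsilon\le C\delta$ and $\int_0^Tb(t)\,dt\le Ch$.*

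*Proof.* A discarded 1-front has nonnegative speed. By (F1), its left state, which becomes the new trace, satisfies $\lambda_1\ge-2\varepsilon$. Discarding a fast front changes the trace by at most a constant times its strength. Therefore

$$
b(t)\le C_1(\varepsilon+P(t)).\tag{3.1}
$$

Take $K=2C_1+1$. By (F3), we can then take $K'$ so large that statement 1 holds.

At a node, each physical front is reproduced with the same family and total size. The non-physical fronts are resolved into fronts of total strength $O(\varepsilon)$. The outlet emits 1-rarefaction fronts of total strength at most $C_1(\varepsilon+P)$, and $P$ is reset to zero. As long as $K'(V_1+V_{\rm f})\le1$, this gives

$$
\Delta\Upsilon\le2C_1P-KP+C\varepsilon,
$$

which proves statement 2.

We have $\Upsilon(0^+)\le C\delta$, and each node adds at most $Ch^2$. By induction, up to the first node after $T$,

$$
\Upsilon(t)+\sum_{0<t_m\le t}P(t_m^-)\le C\delta .
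$$

For small $\delta$ this justifies the smallness used above. Since $P$ is nondecreasing between nodes, (3.1) gives $\int_0^Tb\,dt\le C_1(Th^2+C\delta h)\le Ch$. ∎

### 3.2 A maximum principle for the stability functional

Let $u,v$ be two approximations with data in $\mathcal D_\delta$ and with steps, possibly different, at most $h$. Put $\varepsilon=h^2$. At each point $(t,x)$ define $q_1,\dots,q_n$ by

$$
\omega_0=v,\qquad\omega_i=H_i(q_i)(\omega_{i-1}),\qquad\omega_n=u .
$$

Let $s_i$ be the Rankine–Hugoniot speed of the pair $(\omega_{i-1},\omega_i)$. Then

$$
\omega_i-\omega_{i-1}=q_i\big(r_i(u^*)+O(\delta)\big),\qquad f(u)-f(v)=\sum_is_i(\omega_i-\omega_{i-1}).\tag{3.2}
$$

As in [9], let $A_i(t,x)$ be the total strength of the following physical fronts:

- the fronts of $u$ and $v$ of families $k>i$ on the left of $x$, and of families $k<i$ on the right of $x$;
- if the $i$-th field is genuinely nonlinear and $q_i<0$, the $i$-fronts of $v$ on the left of $x$ and the $i$-fronts of $u$ on the right of $x$. If $q_i>0$, the roles of $u$ and $v$ are exchanged.

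We use the basic estimate of Bressan, Liu and Yang ([9]; see also [6, Sections 8.1–8.2]). There is a constant $\kappa_1$ with the following property. Suppose that the weights $W_i=\kappa_1A_i+\text{const}$ take values in $[1,2]$. Then at every front $x_\alpha$ of $u$ or $v$,

$$
\sum_i\Big(W_i^+|q_i^+|(s_i^+-\dot x_\alpha)-W_i^-|q_i^-|(s_i^--\dot x_\alpha)\Big)\le
\begin{cases}C\varepsilon|\sigma_\alpha|&\text{if the front is physical},\\ C|\sigma_\alpha|&\text{otherwise}.\end{cases}\tag{3.3}
$$

The signs $\pm$ denote right and left limits. We choose

$$
W_i\doteq1+\kappa_1A_i+\kappa_2\big(\Upsilon(u)+\Upsilon(v)\big),
$$

with $\kappa_2$ large compared with $\kappa_1$. By (F3) and Lemma 3.1, we have:

**(W)** The weights satisfy $1\le W_i\le1+C\delta$. For a.e. $x$, they do not increase at interactions or when a front is discarded. At a node of an approximation with step $h'$, they increase by at most $C(h')^2$.

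For $\vartheta\in[0,3]$ define

$$
c_i\doteq W_i|q_i|-\vartheta\,\mathbf l\cdot(\omega_i-\omega_{i-1}),\qquad G(t,x)\doteq\int_{-\infty}^x\sum_ic_i\,dy,\qquad M(t)\doteq\max_{x\le0}G(t,x).
$$

**Lemma 3.2.** *If $(1+T)h\le\delta$, then*

$$
M(t)\le M(0^+)+C(1+T)h\qquad\text{for }0<t\le T,\tag{3.4}
$$

$$
\int_0^T|f(u(t,0))-f(v(t,0))|\,dt\le C\|u(0)-v(0)\|_{\mathbf L^1}+C(1+T)h.\tag{3.5}
$$

*Proof.* **Step 1. The flux associated with $G$.** For a speed $\xi$, put $J(\xi)\doteq\sum_ic_i(s_i-\xi)$. For $i\ge2$ we have $\mathbf l\cdot r_i(u^*)=0$, so (3.2) gives $c_i\ge|q_i|/2$. By strict hyperbolicity there is $\mu_0>0$ such that

$$
J(\xi)=(s_1-\xi)\,\partial_xG+\sum_{i\ge2}c_i(s_i-s_1)\ \ge\ (s_1-\xi)\,\partial_xG+\mu_0\sum_{i\ge2}|q_i|.\tag{3.6}
$$

This is where we use that the first family is the slowest. The coefficient $c_1$ may have either sign.

Consider a time interval containing no nodes, interactions, exits, or crossings of a front of $u$ with a front of $v$. At a front $x_\alpha$, write $J^\pm_\alpha$ for the one-sided values of $J(\dot x_\alpha)$. By (3.2), the difference $J_\alpha^+-J_\alpha^-$ is the left-hand side of (3.3), minus $\vartheta$ times the jump of

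$$
\mathbf l\cdot\big(f(u)-f(v)-\dot x_\alpha(u-v)\big).
$$

This jump is an error in the Rankine–Hugoniot conditions. By (F1), its modulus obeys the same bound as in (3.3). With (F2) we get $\sum_\alpha[J_\alpha^+-J_\alpha^-]_+\le C\varepsilon$. If a front of $u$ and a front of $v$ run along the same line, we apply (3.3) to them in succession and then regard them as one front.

Between consecutive fronts the $c_i$ and $s_i$ are constant, so

$$
\frac d{dt}\int_{x_{\alpha-1}}^{x_\alpha}\sum_ic_i\,dy=J_{\alpha-1}^+-J_\alpha^- .
$$

Moreover $u=v=u^*$ far to the left. Summing, we obtain

$$
\frac d{dt}G(t,x_\alpha(t))\le-\max\{J_\alpha^-,J_\alpha^+\}+C\varepsilon,\qquad\frac d{dt}G(t,0)\le-J_0+C\varepsilon,\tag{3.7}
$$

where $J_0$ is the value of $J(0)$ at the outlet. Since $G(t,\cdot)$ is piecewise affine, its maximum is attained at a front or at $x=0$.

**Step 2. A maximum at a front.** At such a point $\partial_xG^-\ge0\ge\partial_xG^+$. If $\dot x_\alpha\ge s_1^+$, then (3.6) gives $J_\alpha^+\ge0$.

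Suppose instead that $\dot x_\alpha<s_1^+$. Since $s_1=O(\delta)$, the front belongs to the first family. The speed $s_1$ is a smooth function of $(u,v)$, and

$$
s_1=\lambda_1(v)+\tfrac12q_1+O(q_1^2).
$$

At $(u^*,u^*)$ its derivative in the direction $r_1$ equals $1/2$, both with respect to $u$ and with respect to $v$. Hence, across a 1-front of size $\sigma$ of either function,

$$
s_1^+-s_1^-=\sigma\big(\tfrac12+O(\delta)\big)\le\varepsilon,
$$

because $\sigma<0$ for shocks and $\sigma\le\varepsilon$ for rarefaction fronts. Allowing for two superposed fronts, we get $s_1^--\dot x_\alpha\ge-2\varepsilon$. Then (3.6) gives $J_\alpha^-\ge-C\varepsilon$.

In both cases, (3.7) yields $\frac d{dt}G(t,x_\alpha(t))\le C\varepsilon$.

**Step 3. A maximum at the outlet.** The speed $s_1$ lies between $\lambda_1(v)$ and $\lambda_1(\omega_1)$, and $|\omega_1-u|\le C\sum_{i\ge2}|q_i|$. Let $b_u,b_v$ be the functions $b$ of the two approximations. At $x=0$ we then have

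$$
[s_1]_-\le b_u+b_v+C\sum_{i\ge2}|q_i|.\tag{3.8}
$$

If the maximum is attained at $x=0$, then $0\le\partial_xG\le C\delta$ there. By (3.6) and (3.8),

$$
J_0\ge-C\delta(b_u+b_v)+(\mu_0-C\delta)\sum_{i\ge2}|q_i|\ge-(b_u+b_v).
$$

**Step 4. Conclusion.** On the time intervals considered, $M$ is the maximum of finitely many affine functions. Steps 2 and 3 give $\dot M\le C\varepsilon+b_u+b_v$ a.e. At the remaining times, $u$ and $v$ are continuous in $\mathbf L^1$. By (W), $M$ can jump upwards only at nodes, and the sum of these jumps is at most $CTh$. Lemma 3.1 now gives (3.4).

Finally, take $\vartheta=0$. By (3.8) and (3.2), wherever the maximum is attained,

$$
J_0\ge\sum_i|q_is_i|-4|q_1|[s_1]_-\ge\tfrac12\sum_i|q_is_i|-(b_u+b_v)\ge\tfrac14|f(u)-f(v)|-(b_u+b_v).
$$

Integrating the second inequality in (3.7), and using (W) and $G\ge0$, we obtain (3.5). ∎

### 3.3 Proof of Theorem 2.2

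**Step 1. Convergence, and properties (b) and (c).** By (3.2) and (W), if $C_0$ is large enough, the number $\Lambda\doteq\sqrt{1+C_0\delta}$ satisfies

$$
\Lambda^{-1}|u-v|\le\sum_iW_i|q_i|\le\Lambda|u-v| .
$$

Consequently

$$
\Lambda^{-1}\mathcal N_{\Lambda\vartheta}(u-v)\le M\le\Lambda\,\mathcal N_{\vartheta/\Lambda}(u-v).\tag{3.9}
$$

Take $h$-approximations whose data lie in $\mathcal D_\delta$ and converge to $\overline u$ in $\mathbf L^1$ as $h\to0$. By (3.4) with $\vartheta=0$, they converge in $\mathbf L^1$, locally uniformly in time. The limit $S_t\overline u$ does not depend on the choices made. By Lemma 3.1, (F1) and (F2), it is a distributional solution with values in $\mathcal D_{C_0\delta}$.

Using (3.4) and (3.9) with $\vartheta=\Lambda\theta$, we obtain (2.4). The approximations satisfy (2.1) up to an error $O(\varepsilon T)$, so their flux traces converge weakly. Thus (c) follows from (3.5).

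An $h$-approximation, observed from one of its nodes onwards, is again an $h$-approximation. Taking dyadic steps gives $S_{t+s}\overline u=S_tS_s\overline u$ for dyadic $s$, and then for all $s$ by continuity.

**Step 2. Local form of $S_\tau$.** Let $S^{\mathbb R}$ be the standard Riemann semigroup on the line [6]. We apply it to functions extended by $u^*$ to $x>0$. In the region $x<-\hat\lambda t$, our approximations are ordinary front tracking approximations. The error estimate of [6, Section 9.1] therefore gives

$$
S_\tau\overline v=S_\tau^{\mathbb R}\overline v\qquad\text{on }(-\infty,-\hat\lambda\tau).\tag{3.10}
$$

By the semigroup property, near each interior point a trajectory of $S$ agrees with a trajectory of $S^{\mathbb R}$. Its jumps satisfy the Lax condition [6, Chapter 10], so it is an admissible solution.

For a state $a$ and $\xi<0$, set

$$
F_a(\xi)\doteq R_1\big([\xi-\lambda_1(a)]_+\big)(a).
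$$

If $\lambda_1(a)<0$, this is the centered rarefaction from $a$ to a sonic state. Otherwise $F_a\equiv a$. We claim that, with $a=\overline v(0)$,

$$
\int_{-\hat\lambda\tau}^0\big|(S_\tau\overline v)(x)-F_a(x/\tau)\big|\,dx=o(\tau)\qquad\text{as }\tau\to0^+.\tag{3.11}
$$

To see this, replace $\overline v$ by $a$ on $(-3\hat\lambda\tau,0)$. This does not increase the total variation. By (2.4) with $\theta=0$, it changes $S_\tau\overline v$ by $o(\tau)$ in $\mathbf L^1$. For the new datum, on $x>-2\hat\lambda\tau$ and up to time $\tau$, the approximations contain only 1-rarefaction fronts along the curve $R_1(\cdot)(a)$. Those issued at $t=0$ approximate $F_a(x/t)$. Those issued from the outlet later carry only states with $|\lambda_1|\le2\varepsilon$. The limit is therefore $F_a(x/t)$, which proves (3.11).

**Step 3. The boundary condition.** Let $u$ be any admissible solution of small size. Combine (3.10), (3.11) and Proposition A.1. For a.e. $t$, with $a=u(t,0)$, we obtain

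$$
\liminf_{\tau\to0^+}\frac1\tau\big\|u(t+\tau)-S_\tau u(t)-g_\tau\big\|_{\mathbf L^1}=0,\qquad g_\tau(x)\doteq a-F_a(x/\tau).\tag{3.12}
$$

If $u$ is a trajectory of $S$, then $u(t+\tau)=S_\tau u(t)$. Since $\|g_\tau\|_{\mathbf L^1}=\tau\|g_1\|_{\mathbf L^1}$, it follows that $F_a\equiv a$, that is, $\lambda_1(a)\ge0$. This completes the proof of (a). ∎

## 4 The free outflow maximizes the flow

We now prove Theorem 2.1. The idea is to follow a given control up to time $t$, to switch to free outflow afterwards, and to let $t$ vary. In this way no bound on the variation of the control is needed.

*Proof of Theorem 2.1.* Take $\delta_0\le\delta_1/C_0$ small and $C\ge C_0$. Then $\widetilde u(t)\doteq S_t\overline u$ is a free outflow of size $\delta$. Let $u$ be an admissible solution of size $\delta$ with the same datum. We apply (2.4) on $\mathcal D_{C_0\delta}$, so that $L=1+C_0^2\delta$.

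**Step 1. A monotonicity property.** Suppose that $\theta\in[0,2]$ is such that, for a.e. $t$, the functions $g_\tau$ in (3.12) satisfy $\mathcal N_\theta(g_\tau)=0$. We claim that

$$
\mathcal N_{L\theta}\big(u(T)-\widetilde u(T)\big)=0.\tag{4.1}
$$

Set $\psi(t)\doteq\mathcal N_{L\theta}\big(S_{T-t}u(t)-S_T\overline u\big)$. By (2.4) with $\theta=0$,

$$
|\psi(t+\tau)-\psi(t)|\le C\|u(t+\tau)-S_\tau u(t)\|_{\mathbf L^1}\le C\tau,
$$

so $\psi$ is Lipschitz continuous. By subadditivity and (2.4),

$$
\begin{aligned}
\psi(t+\tau)-\psi(t)&\le\mathcal N_{L\theta}\big(S_{T-t-\tau}u(t+\tau)-S_{T-t-\tau}S_\tau u(t)\big)\\
&\le L\,\mathcal N_\theta\big(u(t+\tau)-S_\tau u(t)\big)\\
&\le3L\,\big\|u(t+\tau)-S_\tau u(t)-g_\tau\big\|_{\mathbf L^1}.
\end{aligned}
$$

By (3.12), $\psi'\le0$ a.e. Since $\psi(0)=0$, this proves (4.1).

**Step 2. Proof of (i).** If $u$ is a free outflow, then $g_\tau=0$ for a.e. $t$. We may take $\theta=0$, and (4.1) gives $u(T)=\widetilde u(T)$. The same holds at every earlier time, which proves uniqueness. Next, Theorem 2.2(c) applied to $S_\tau\overline u$ and $\overline u$ gives

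$$
\int_0^{+\infty}|\widetilde\gamma(t+\tau)-\widetilde\gamma(t)|\,dt\le C_0\|S_\tau\overline u-\overline u\|_{\mathbf L^1}\le C\delta\tau .
$$

Hence $\operatorname{TV}(\widetilde\gamma)\le C\delta$.

**Step 3. Proof of (ii).** For a general $u$, each value of $g_\tau$ has the form

$$
a-R_1(\sigma)(a)=\sigma\big(\mathbf r+O(\delta)\big),\qquad\sigma\ge0 .
$$

Since $|\mathbf r|=\mathbf l\cdot\mathbf r=1$, we have $|g_\tau|\le\theta\,\mathbf l\cdot g_\tau$ pointwise, with $\theta=1+C\delta$. So (4.1) holds for this $\theta$. Setting $g\doteq u(T)-\widetilde u(T)$, it reads

$$
\Delta=\int_{-\infty}^x|g|\,dy\le L\theta\int_{-\infty}^x\mathbf l\cdot g\,dy\qquad\text{for all }x\le0 .
$$

By the choice of the norm, $\big|z-|z|\mathbf r\big|\le2(|z|-\mathbf l\cdot z)$ for every $z\in\mathbb R^n$. Therefore

$$
\left|\int_{-\infty}^xg\,dy-\Delta\,\mathbf r\right|\le2\Big(1-\frac1{L\theta}\Big)\Delta\le C\delta\,\Delta .
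$$

By (2.1), this is (2.3).

**Step 4. Proof of (iii).** Taking $x=0$ in (2.3), we find

$$
\int_0^Te\cdot(\widetilde\gamma-\gamma)\,dt\ge\big(e\cdot\mathbf r-C\delta\|e\|\big)\,\|u(T)-\widetilde u(T)\|_{\mathbf L^1}.
$$

Thus $\widetilde\gamma$ is optimal, and every maximizer has the final profile $\widetilde u(T)$. The converse follows from (2.1). ∎

**Remark 4.1.** The bound on $\operatorname{TV}(\widetilde\gamma)$ is a counterpart for systems of the scalar flux-trace estimates in [16] and [5, Appendix]. It shows that (2.2) has a maximizer of bounded variation. The min-max problem of [5] can therefore be posed for systems. By (iii), its admissible set consists of the $\mathbf{BV}$ controls that steer $\overline u$ to $\widetilde u(T)$.

## 5 Two cases in which a control increases the flow

Both examples concern the isothermal gas

$$
\partial_t\rho+\partial_xm=0,\qquad\partial_tm+\partial_x\big(m^2/\rho+\rho\big)=0 .
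$$

In this section $v=m/\rho$ is the velocity, and $\lambda_{1,2}=v\mp1$. The Riemann invariants $z=v-\ln\rho$ and $w=v+\ln\rho$ are constant along 1-characteristics and 2-characteristics, respectively.

We use the hodograph method [14]. Where a simple 1-wave and a simple 2-wave cross, $t$ and $x$ are functions of $(w,z)$, with $x_w=\lambda_1t_w$ and $x_z=\lambda_2t_z$. The compatibility condition $4t_{wz}=t_w-t_z$ can be written in the two forms

$$
\big(e^{w/4}t_z\big)_w=\tfrac14e^{w/4}t_w,\qquad\big(e^{-z/4}t_w\big)_z=-\tfrac14e^{-z/4}t_z.\tag{5.1}
$$

Conversely, a solution of (5.1) on a rectangle, with $t_wt_z\ne0$, defines a smooth flow. Indeed, the level curves of $t$ are connected, and $dx=2t_z\,dz$ along them. So the map $(w,z)\mapsto(t,x)$ is a diffeomorphism.

Fix a state $a$ with invariants $(w_0,z_0)$, and numbers $w_1\ne w_0$, $z_1>z_0$. We consider flows $u^h$ in which the following two waves cross in this way:

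- a fixed simple 2-wave, which joins $(w_1,z_0)$ to $a$;
- the 1-rarefaction from $a$ to $(w_0,z_1)$, centered at $(t,x)=(h,0)$.

Let $N^h$ satisfy $\partial_tN^h=m$ and $\partial_xN^h=-\rho$, with $N^h=t\,m(a)-x\,\rho(a)$ between the two incoming waves. In both examples $N^h(T,0)=\int_0^Tm(t,0)\,dt$. Put

$$
\Theta^h\doteq N^h-tm+x\rho .
$$

Since $m_z=\lambda_1\rho_z$ and $m_w=\lambda_2\rho_w$, we have

$$
d\Theta^h=x\,d\rho-t\,dm=\tfrac\rho2(x-\lambda_2t)\,dw-\tfrac\rho2(x-\lambda_1t)\,dz.\tag{5.2}
$$

Thus $\Theta^h$ is constant on regions of constant state and along the straight characteristics of simple waves. We may regard it as a function of $(w,z)$.

**Lemma 5.1.** *We have $\Theta^h=\Theta^0-h\sqrt\rho\,\varphi$, where*

$$
\varphi_{wz}=-\frac\varphi{16},\qquad\varphi(w,z_0)=0,\qquad\varphi(w_0,z)=\frac{m-m(a)}{\sqrt\rho}.\tag{5.3}
$$

*Proof.* From (5.2) and $x_w=\lambda_1t_w$ we get $\Theta_w+\Theta_z=-\rho t$ and $\Theta_{wz}=\frac12\Theta_z+\frac14\rho t$. Hence $4\Theta_{wz}=\Theta_z-\Theta_w$. Since $\sqrt\rho=e^{(w-z)/4}$, the function $\Theta/\sqrt\rho$ solves the equation in (5.3).

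On $z=z_0$, the values of $\Theta^h$ are those of the incoming 2-wave, so they do not depend on $h$. On $w=w_0$, evaluating at the center of the fan gives $\Theta^h=-h(m-m(a))$. The claim follows from uniqueness for the Goursat problem. ∎

**Example 5.1 (a 1-1 junction, small data).** As in [5], we admit all flows that are entropy solutions on $x<0$ and on $x>0$, and that satisfy $f(u(t,0^-))=f(u(t,0^+))$. We show that the entropy solution on the line need not maximize the mass flow through $x=0$. This happens for data with arbitrarily small variation, close to the sonic state $\rho=v=1$.

For small $\epsilon>0$, let $a$ and $a'$ be the states with $(\rho,v)=(e^\epsilon,e^{-\epsilon})$ and $(\rho,v)=(e^{-\epsilon},e^\epsilon)$. Then $f(a)=f(a')$, and

$$
z_1\doteq z(a')=z_0+4\epsilon+O(\epsilon^3),\qquad w(a')-w_0=2\sinh\epsilon-2\epsilon=\frac{\epsilon^3}3+O(\epsilon^5).
$$

Put $w_1=w_0-4\epsilon$. The initial datum has invariants $(w_1,z_0)$ for $x<-3$. It equals $a$ on $(-3,0)$, and $a'$ for $x>0$. Both of its Riemann invariants are nondecreasing.

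Let $u^0$ be the entropy solution. Let $u^1$ be the flow that keeps the stationary jump $(a,a')$ at the junction until $t=1$, and then releases it. Each of the two flows contains:

- a 2-rarefaction centered at $(0,-3)$, which does not reach the junction before $t=1$;
- a 1-rarefaction centered at $(h,0)$, with $h=0$ or $h=1$;
- a weak 2-rarefaction from $(w_0,z_1)$ to $a'$, which runs ahead and meets no other wave.

By (5.1), the inequalities $t_w<0<t_z$ propagate from the sides $w=w_0$ and $z=z_0$. So the first two waves cross without forming shocks.

Between the outgoing waves lies the constant state $(w_1,z_1)$, at which $\lambda_1=-\epsilon+O(\epsilon^2)<0<\lambda_2$. For large $T$, the point $(T,0)$ belongs to this region in both flows. By Lemma 5.1,

$$
N^1(T,0)-N^0(T,0)=-(\sqrt\rho\,\varphi)(w_1,z_1).
$$

The rectangle has sides $O(\epsilon)$, and $\lambda_1=O(\epsilon)$ on it. Hence $\varphi=O(\epsilon^2)$, and integrating (5.3) gives $\varphi(w_1,z_1)=\varphi(w_0,z_1)+O(\epsilon^4)$. Since $m(a)=m(a')$ and $m_w=1+O(\epsilon)$, we have $\varphi(w_0,z_1)=-\epsilon^3/3+O(\epsilon^4)$. Therefore

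$$
N^1(T,0)-N^0(T,0)=\frac{\epsilon^3}3+O(\epsilon^4)>0 .
$$

**Example 5.2 (one edge, large data).** We construct a Lipschitz datum on $x<0$, at rest near the outlet, which has a free outflow without shocks. For a suitable $T$, more mass is discharged if the valve is first kept shut for a short time.

Let $a$ be the state $\rho=1$, $v=0$, so that $w_0=z_0=0$. Take $z_1=2$, so that the fan ends at a sonic state. Then $\varphi(0,z)=\frac z2e^{-z/4}$. In terms of the Bessel functions $\mathsf J_0,\mathsf J_1$,

$$
\varphi(w,z)=\int_0^z\mathsf J_0\Big(\tfrac12\sqrt{w(z-s)}\Big)\,\varphi_z(0,s)\,ds,\qquad\lim_{z\to0^+}\frac{\varphi(100/z,\,z)}z=\frac{\mathsf J_1(5)}5<0 .
$$

Fix $\bar z\in(0,2)$ and $w_1=100/\bar z$ such that $\varphi(w_1,\bar z)<0$.

*The free outflow.* For $\mu>0$, solve (5.1) on $[0,w_1]\times[0,2]$ with

$$
t(0,z)=e^{z/4},\qquad t(w,2)=e^{1/2}+\mu w,\qquad x(0,z)=\lambda_1\,t(0,z).
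$$

The side $w=0$ is then a 2-characteristic of the fan centered at the origin. Integrate the first equation in (5.1) from $w=0$, and the second from $z=2$. Picard iteration gives $t_w>0$ and $t_z\ge\frac14e^{-w_1/4}$.

Since $x(w,2)=\mu w^2/4$, the side $z=2$ lies in $x\ge0$. The lower bound on $t_z$ does not depend on $\mu$, so we can fix $\mu$ so small that $x(w_1,\bar z)<0$.

Draw straight 2-characteristics backwards from the side $z=0$, and straight 1-characteristics forwards from the side $w=w_1$. At a fixed time, their positions satisfy, respectively,

$$
\partial_wx=-2t_w+\tfrac12\big(t-t(w,0)\big)<0,\qquad\partial_zx=2t_z+\tfrac12\big(t-t(w_1,z)\big)>0 .
$$

So they define simple waves. Together with the fan and the constant states $a$ and $(w_1,0)$, these give a shock-free solution $u^0$ on $x<0$. Its initial datum is Lipschitz and equals $a$ on $(-2,0)$. Every 1-characteristic is convex, so it can arrive at $x=0$ only with nonnegative speed. Thus $u^0$ is a free outflow.

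The straight characteristic that carries $(w_1,\bar z)$ starts in $x<0$ and has positive speed. Let $T$ be the time at which it reaches $x=0$.

*The controlled flow.* For the same datum, keep the valve shut until time $h$, and then open it. The Goursat data for $t$ on the sides $w=0$ and $z=0$ depend smoothly on $h$. For small $h$ we still have $t_w,t_z>0$, and we obtain a flow $u^h$ with the same structure. Its state at $(T,0)$ is $(w_1,z(h))$, where $z(h)$ is smooth and $z(0)=\bar z$. Hence

$$
N^h(T,0)=\big(\Theta^h+Tm\big)(w_1,z(h)).
$$

By (5.2), the derivative of $\Theta^0+Tm$ with respect to $z$ vanishes at $(w_1,\bar z)$. Lemma 5.1 then gives

$$
\frac d{dh}N^h(T,0)\Big|_{h=0}=-(\sqrt\rho\,\varphi)(w_1,\bar z)>0 .
$$

So the smallness assumption in Theorem 2.1(iii) cannot be dropped.

## A Appendix

The next statement adapts to the half-line the uniqueness argument of Bressan and Guerra [8] and of Bressan and De Lellis [7]. We use two estimates from [6, Theorem 9.2]. Let $\overline v$ have small total variation.

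First, let $U^\sharp$ be the Lax solution of the Riemann problem for $\overline v$ at a point $y$. Then

$$
\int_{y-\hat\lambda\tau}^{y+\hat\lambda\tau}\big|S^{\mathbb R}_\tau\overline v-U^\sharp(\tau)\big|\,dx=o(\tau).\tag{A.1}
$$

Second, let $y<\xi<y'$, and let $U^\flat$ solve $\partial_\tau U+Df(\overline v(\xi))\,\partial_xU=0$ with datum $\overline v$. Then

$$
\int_{y+\hat\lambda\tau}^{y'-\hat\lambda\tau}\big|S^{\mathbb R}_\tau\overline v-U^\flat(\tau)\big|\,dx\le C\tau\big(\operatorname{TV}_{(y,y')}\overline v\big)^2.\tag{A.2}
$$

**Proposition A.1.** *Let $u$ be an admissible solution of sufficiently small size. For a.e. $t$,*

$$
\liminf_{\tau\to0^+}\frac1\tau\left(\int_{-\infty}^{-\hat\lambda\tau}\big|u(t+\tau)-S_\tau^{\mathbb R}u(t)\big|\,dx+\int_{-\hat\lambda\tau}^0\big|u(t+\tau,x)-u(t,0)\big|\,dx\right)=0 .
$$

*Proof.* **Step 1. Choice of $t$.** We use the structure and slicing theorems for $\mathbf{BV}$ functions [3, Theorems 3.78 and 3.108]. For a.e. $t$ and every $y<0$, the blow-up of $u$ at $(t,y)$ is either the constant $u(t,y)$ or a single admissible jump between $u(t,y^-)$ and $u(t,y^+)$. In both cases it is the Lax solution $U^\sharp$.

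The rescaled functions are uniformly Lipschitz in time with values in $\mathbf L^1_{\rm loc}$. So they converge at each fixed time, which means that

$$
\int_{y-\hat\lambda\tau}^{y+\hat\lambda\tau}\big|u(t+\tau)-U^\sharp(\tau)\big|\,dx=o(\tau).\tag{A.3}
$$

We also require $t$ to be a Lebesgue point of the bounded, lower semicontinuous function $s\mapsto\operatorname{TV}(u(s))$. Then

$$
d(\tau)\doteq\big|\operatorname{TV}(u(t+\tau))-\operatorname{TV}(u(t))\big|
$$

satisfies $\int_0^\tau d(s)\,ds=o(\tau)$. Fix a sequence $\tau_\nu\to0^+$ with $d(\tau_\nu)\to0$.

**Step 2. Localization of the variation.** Given $\eta>0$, choose $-\infty=y_0<y_1<\dots<y_p=0$ such that

$$
m_k\doteq\operatorname{TV}_{(y_{k-1},y_k)}u(t)\le\eta,\qquad k=1,\dots,p .
$$

Remove from $(-\infty,0)$ the intervals $[y_k-\hat\lambda\tau,\,y_k+\hat\lambda\tau]$, $1\le k<p$. Call the remaining intervals $I_1(\tau),\dots,I_p(\tau)$.

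By lower semicontinuity, the variation of $u(t+\tau)$ on $I_k(\tau)$ is at least $m_k-o(1)$. By (A.3), its variation on the $k$-th removed interval is at least $|u(t,y_k^+)-u(t,y_k^-)|-o(1)$. These lower bounds add up to $\operatorname{TV}(u(t))-o(1)$. Hence

$$
\operatorname{TV}_{I_k(\tau)}u(t+\tau)\le m_k+d(\tau)+o(1).\tag{A.4}
$$

Let $a_k$ be a value of $u(t)$ on $(y_{k-1},y_k)$. Since $u(t+\tau)\to u(t)$ in $\mathbf L^1$, (A.4) implies

$$
\sup_{I_k(\tau)}|u(t+\tau)-a_k|\le2m_k+d(\tau)+o(1).\tag{A.5}
$$

In particular, taking $k=p$, the second integral in the statement is at most $\tau_\nu(3\hat\lambda\eta+o(1))$ for $\tau=\tau_\nu$.

**Step 3. Comparison with the linear problem.** Let $U^\flat$ solve the linear problem with matrix $B_k=Df(a_k)$ and datum $u(t)$. The difference $g(\tau)=u(t+\tau)-U^\flat(\tau)$ vanishes at $\tau=0$ and solves

$$
\partial_\tau g+B_k\,\partial_xg=-\partial_x\big(f(u)-B_ku\big).
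$$

Duhamel's formula, together with (A.4) and (A.5), gives

$$
\begin{aligned}
\int_{y_{k-1}+\hat\lambda\tau}^{y_k-\hat\lambda\tau}|g(\tau)|\,dx
&\le C\int_0^\tau\sup_{I_k(s)}|u(t+s)-a_k|\cdot\operatorname{TV}_{I_k(s)}u(t+s)\,ds\\
&\le C\tau m_k^2+o(\tau).
\end{aligned}
$$

**Step 4. Conclusion.** We use Step 3 and (A.2) between the points $y_k$, and (A.1) and (A.3) around them. The first integral in the statement is then at most

$$
C\tau\sum_km_k^2+o(\tau)\le C\eta\tau+o(\tau).
$$

Thus the upper limit of the whole expression along $\tau_\nu$ is at most $C\eta$. Since $\eta$ is arbitrary, the proof is complete. ∎

## References

[1] D. Amadori, *Initial-boundary value problems for nonlinear systems of conservation laws*, NoDEA 4 (1997).

[2] D. Amadori, R. M. Colombo, *Continuous dependence for 2×2 conservation laws with boundary*, J. Differential Equations 138 (1997).

[3] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

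[4] F. Ancona, A. Cesaroni, G. M. Coclite, M. Garavello, *On the optimization of conservation law models at a junction with inflow and flow distribution controls*, SIAM J. Control Optim. 56 (2018).

[5] F. Ancona, A. Cesaroni, G. M. Coclite, M. Garavello, *On the structure of optimal solutions of conservation laws at a junction with one incoming and one outgoing arc*, arXiv:2507.10090.

[6] A. Bressan, *Hyperbolic Systems of Conservation Laws. The One-Dimensional Cauchy Problem*, Oxford University Press, 2000.

[7] A. Bressan, C. De Lellis, *A remark on the uniqueness of solutions to hyperbolic conservation laws*, Arch. Ration. Mech. Anal. 247 (2023).

[8] A. Bressan, G. Guerra, *Unique solutions to hyperbolic conservation laws with a strictly convex entropy*, J. Differential Equations 387 (2024).

[9] A. Bressan, T.-P. Liu, T. Yang, *L¹ stability estimates for n×n conservation laws*, Arch. Ration. Mech. Anal. 149 (1999).

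[10] P. Cardaliaguet, P. E. Souganidis, *An optimal control problem of traffic flow on a junction*, arXiv:2312.15418.

[11] R. M. Colombo, G. Guerra, *On general balance laws with boundary*, J. Differential Equations 248 (2010).

[12] R. M. Colombo, G. Guerra, M. Herty, V. Schleper, *Optimal control in networks of pipes and canals*, SIAM J. Control Optim. 48 (2009).

[13] A. Corli, U. Razafison, M. D. Rosini, *Coherence and flow-maximization of a one-way valve*, arXiv:2108.10564.

[14] R. Courant, K. O. Friedrichs, *Supersonic Flow and Shock Waves*, Interscience, 1948.

[15] M. G. Crandall, L. Tartar, *Some relations between nonexpansive and order preserving mappings*, Proc. Amer. Math. Soc. 78 (1980).

[16] S. Dovetta, E. Marconi, L. V. Spinolo, *New regularity results for scalar conservation laws, and applications to a source-destination model for traffic flows on networks*, SIAM J. Math. Anal. 54 (2022).

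[17] F. Dubois, P. LeFloch, *Boundary conditions for nonlinear hyperbolic systems of conservation laws*, J. Differential Equations 71 (1988).

[18] B. Temple, *No L¹-contractive metrics for systems of conservation laws*, Trans. Amer. Math. Soc. 288 (1985).
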